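# Low-rank adaptation without negative transfer: a phase transition in multi-task estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting several tasks jointly with a low-rank matrix reduces the total error, but it can increase the error on some combination of the tasks. We ask when this can be avoided, for $p$ Gaussian tasks of dimension $n$. An estimator is called safe if, for every parameter, it is no worse than least squares on every linear combination of the tasks. We show that the cost of safety has a phase transition at $p/n=1$. When $p\le(1-\varepsilon)n$, we construct a safe estimator that attains the minimax rate over matrices of rank $r$ without knowing $r$. For $r=o(n)$ it attains the asymptotically exact minimax risk $r(n+p-r)$. When $p\ge(1+\varepsilon)n$, every safe estimator has risk of order $np$ at every matrix, including zero. For $p\ge n$, the largest fraction of the least squares risk that can be safely removed is of order $\sqrt{n/p}$, and one estimator removes this fraction at all matrices of rank at most $n/2$.

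## 1 Introduction

Low rank is a standard model of shared structure in multi-task learning and multi-output regression (Argyriou et al., 2008; Bunea et al., 2011). In its simplest form, one observes an $n\times p$ matrix in Gaussian noise, with one column for each task. Least squares has total risk $np$. Singular value shrinkage reduces this to order $r(n+p)$ when the matrix has rank $r$ (Donoho and Gavish, 2014; Gavish and Donoho, 2017).

These guarantees concern the sum of the errors. A user interested in one task, or in a contrast between tasks, may still do worse than with least squares. This is known as negative transfer. We call an estimator *safe* if it has no negative transfer on any linear combination of the tasks, whether or not the low-rank model holds. In decision theory this is minimaxity under the matrix quadratic loss (Abu-Shanab et al., 2012; Matsuda and Strawderman, 2022; Matsuda, 2023; Matsuda et al., 2023).

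Matsuda and Strawderman (2022) proved that the estimator of Efron and Morris (1972) is safe when $n\ge p+2$. They also proved safety for Bayes estimators with matrix superharmonic priors, and observed good performance at low-rank matrices. However, the total risk of the Efron–Morris estimator at a matrix of rank $r$ is at least $(p-r)(p+1)$ (Matsuda, 2022, Proposition 3.1). For $p$ proportional to $n$ and small $r$, this is of the same order as for least squares. When $p\ge n$, the column-wise James–Stein estimator of Abu-Shanab et al. (2012) remains safe, but it saves at most $4(n-2)$ out of $np$. To our knowledge, it has remained open whether safety is compatible with the low-rank rate in high dimension, and how much a safe estimator can gain.

We first show that safety is asymptotically free when $p\le(1-\varepsilon)n$. Our estimator is exactly safe once $n$ is large enough, adapts to the rank, and attains the sharp minimax constant for $r=o(n)$.

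We then show that the aspect ratio one cannot be improved. For $p\ge(1+\varepsilon)n$, every safe estimator keeps a constant fraction of the least squares risk at every matrix. For $p\ge n$, the largest possible saving is of order $n\sqrt{np}$. We attain it with a gradient step on the logarithm of a spectral Student density, whose squared scale is chosen from the data and may be negative.

Section 2 describes the problem and the first estimator. Section 3 treats $p<n$, and Section 4 treats $p\ge n$. The proofs are in Section 5.

## 2 Notations and method

### 2.1 Notations

We write $|x|$ for the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $\preceq$ is the positive semidefinite order. The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$. Divided differences of a function $k$ are written $k[a,b]$ and $k[a,b,c]$, and $W_1$ is the Wasserstein distance. Positive constants $c,C$ may change from line to line, and are absolute unless a dependence is indicated.

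For $\beta\in[0,1]$, let $\nu_\beta$ be the Marchenko–Pastur law. It is the limiting eigenvalue distribution of $ZZ^\top/n$ for a standard Gaussian $n\times p$ matrix $Z$ with $p/n\to\beta$ (Bai and Silverstein, 2010). It has mean $\beta$ and is supported in $[0,t_+]$, where $t_+=(1+\sqrt\beta)^2$. For $t>t_+$, let $\vartheta(t)>\sqrt\beta$ solve $t=(1+\vartheta)(\beta+\vartheta)/\vartheta$. The transforms
$$G_\beta(t)=\int\frac{\nu_\beta(dt')}{t-t'},\qquad m_\beta(\zeta)=\int\frac{\nu_\beta(dt')}{\zeta+t'}$$
satisfy, for $t>t_+$ and $\zeta>0$,
$$G_\beta(t)=\frac1{1+\vartheta(t)},\qquad \frac1{m_\beta(\zeta)}=\zeta+\beta-1+\zeta m_\beta(\zeta).\tag{1}$$
We denote by $\mu_\beta$ the image of $\nu_\beta$ under $t\mapsto1/(1+t)$.

We also use the Gaussian bounds of Davidson and Szarek (2001). Each of the following holds with probability at least $1-e^{-t^2/2}$, the second when $p\ge n$:
$$\|Z\|\le\sqrt n+\sqrt p+t,\qquad s_n(Z)\ge\sqrt p-\sqrt n-t.\tag{2}$$

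### 2.2 Safe multi-task estimation

We observe $X=M+Z\in\mathbb R^{n\times p}$, where $Z$ has independent standard Gaussian entries. The risk matrix and total risk of an estimator $\delta$ are
$$\mathbf R(M,\delta)=\mathbb E\,(\delta(X)-M)^\top(\delta(X)-M),\qquad \mathcal R(M,\delta)=\operatorname{tr}\mathbf R(M,\delta).$$
Least squares, $\delta(X)=X$, has risk matrix $nI_p$.

**Definition 1.** An estimator is *safe* if $\mathbf R(M,\delta)\preceq nI_p$ for every $M$. Equivalently, $\mathbb E|(\delta(X)-M)v|^2\le n|v|^2$ for all $M$ and all $v\in\mathbb R^p$.

By sufficiency, this covers $p$ Gaussian regression tasks with a common design of rank $n$. Following Matsuda and Strawderman (2022), it also covers regression with $p$ features, $n$ outputs and a design of full column rank. There, safety means that the prediction is no worse than least squares at every test point, and hence under every covariate shift.

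For $1\le r\le\min(n,p)$, put
$$\mathcal R_r=\inf_\delta\sup_{\operatorname{rank}M\le r}\mathcal R(M,\delta),\qquad \mathcal R_r^{\rm safe}=\inf_{\delta\text{ safe}}\ \sup_{\operatorname{rank}M\le r}\mathcal R(M,\delta).$$

### A gated spectral estimator

Fix $\varepsilon\in(0,1)$ and suppose that $\beta=p/n\le1-\varepsilon$. Let
$$S=XX^\top,\qquad Q=(I_n+S/n)^{-1},$$
and let $\mu_X$ be the empirical distribution of the eigenvalues of $Q$. We combine two rules. The first is
$$\hat M_0=X-\varepsilon QX=X+\nabla\log\det(nI_n+XX^\top)^{-\varepsilon n/2}.$$
The determinant has the form of the spectral Student prior of Dalalyan (2020) and of the improper matrix $t$ priors of Matsuda and Strawderman (2022).

For the second rule, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,1-\varepsilon/2]$ and one on $[1-\varepsilon/4,\infty)$. Set
$$\hat M_1=\phi(S/n)X,\qquad \phi(t)=\chi(\vartheta(t))\frac{\vartheta(t)}{1+\vartheta(t)}\quad(t>t_+),$$
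with $\phi=0$ on $[0,t_+]$. Where $\chi=1$, this is the shrinker that Leeb (2022) derived for operator norm loss.

We use the second rule when the spectrum resembles that of pure noise. For a constant $\eta=\eta(\varepsilon)$ supplied by Lemma 9, define
$$\hat M=w\hat M_1+(1-w)\hat M_0,\qquad w=\min\Big\{1,\Big(2-\frac2\eta W_1(\mu_X,\mu_\beta)\Big)_+\Big\}.\tag{3}$$

## 3 Main results

**Assumption 3.1.** We have $1\le p\le(1-\varepsilon)n$ for a fixed $\varepsilon\in(0,1)$.

The first theorem shows that the estimator (3) is safe. It puts no condition on $M$.

**Theorem 1.** *Under Assumption 3.1, for $n\ge n_0(\varepsilon)$ and every $M$,*
$$\mathbf R(M,\hat M)\preceq nI_p-c_\varepsilon n^2\,(nI_p+M^\top M)^{-1}.$$

The second theorem shows that the same estimator adapts to the rank.

**Theorem 2.** *Let Assumption 3.1 hold.*

*(a) For every $\gamma>0$ there are $c_1,n_1>0$, depending only on $\varepsilon$ and $\gamma$, with the following property. If $n\ge n_1$, $1\le r\le\min(p,c_1n)$ and $\operatorname{rank}M\le r$, then*
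$$\mathcal R(M,\hat M)\le rn+(1+\gamma)\,r(p-r).$$

*(b) For $n\ge n_0(\varepsilon)$ and every $M$,*
$$\mathcal R(M,\hat M)\le C_\varepsilon\min_{1\le r\le p}\Big\{rn+\sum_{j>r}s_j(M)^2\Big\}.$$

**Corollary 3.** *Under Assumption 3.1, if $n\to\infty$ and $r/n\to0$, then*
$$\mathcal R_r^{\rm safe}\sim\mathcal R_r\sim r(n+p-r).$$

**Remark 1.** Take $p=n/2$ and rank one. The Efron–Morris estimator has total risk at least $n^2/4-1$. The estimator (3) has total risk at most $(3/2+o(1))n$, with the same protection against negative transfer. Both require one singular value decomposition.

**Remark 2.** The constant $\eta(\varepsilon)$ comes from a compactness argument. We do not give numerical values for it or for $n_0(\varepsilon)$.

## 4 Results with more tasks than dimensions

The following lower bounds hold at each fixed matrix. They therefore apply even to a safe estimator designed for the true value of $M$.

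**Theorem 4.** *Let $p\ge n$. Every safe estimator $\delta$ satisfies, at every $M$,*
$$\mathcal R(M,\delta)\ge\frac{np}{16}\Big(1-\sqrt{n/p}\Big)^{7/2}\tag{4}$$
*and*
$$\mathcal R(M,\delta)\ge np\Big(1-C\sqrt{n/p}\Big).\tag{5}$$

**Remark 3.** The location of the transition has a simple explanation. A random rank-one signal with squared singular value below $\sqrt{np}$ cannot be reliably detected (Onatski et al., 2013; Perry et al., 2018). Discarding such a signal costs up to $\sqrt{np}$ on one combination of the tasks, whereas safety allows $n$.

To attain the order in (5), let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $S=XX^\top$, and let $j_0=\lfloor n/2\rfloor+1$. For a large absolute constant $C_0$, put
$$\ell=\min(p,\lambda_n),\qquad \omega=C_0\sqrt{np}+\lambda_{j_0}-\ell,\qquad \tau=\omega-\ell,$$
and define
$$\tilde M=X-\frac n8\,(S+\tau I_n)^{-1}X.\tag{6}$$
For fixed $\tau$, this is the gradient step for $\log\det(\tau I_n+XX^\top)^{-n/16}$. The value of $\tau$ can be negative, but $S+\tau I_n\succeq\omega I_n$ always holds.

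**Theorem 5.** *There are absolute constants $C_0,n_0,c>0$ such that, for $p\ge n\ge n_0$ and every $M$,*
$$\mathbf R(M,\tilde M)\preceq nI_p-cn^2\Big(M^\top M+\big(\sqrt{np}+s_{j_0}(M)^2\big)I_p\Big)^{-1}.$$

**Corollary 6.** *For $p\ge n\ge n_0$ and $1\le r\le n/2$,*
$$c\,n\sqrt{np}\le np-\mathcal R_r^{\rm safe}\le C\,n\sqrt{np}.$$

**Remark 4.** Suppose that $p/n\to\beta\in(0,\infty)$ and $r=o(n)$. Then $\mathcal R_r^{\rm safe}\sim r(n+p)$ if $\beta<1$, and $\mathcal R_r^{\rm safe}$ is of order $np$ if $\beta>1$. We do not determine its order when $\beta=1$.

## 5 Proofs

We begin with a reduction that is used for both estimators. Each has the form $\delta(X)=X-K(S)X$, where $K$ is bounded and Lipschitz, and $K(OSO^\top)=OK(S)O^\top$ for orthogonal $O$. Consequently,
$$\mathbf R(OMO',\delta)=O'^\top\mathbf R(M,\delta)O'$$
for orthogonal $O,O'$, and we may assume that the columns of $M$ are orthogonal. Changing the sign of a nonzero column is then the same as multiplying $M$ on the left by a reflection. Changing the sign of a zero column has no effect. Hence $\mathbf R(M,\delta)$ commutes with all diagonal sign matrices, and so it is diagonal.

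It is therefore enough to study one column, which we relabel as the first. Write
$$X=(x,Y),\qquad A=YY^\top,\qquad S=A+xx^\top,\qquad x=su+z,$$
where $s\ge0$, $|u|=1$, and $z\sim\mathcal N(0,I_n)$ is independent of $Y$. If $s>0$, then $u$ is orthogonal to the other columns of $M$. If $s=0$ and $p\le n$, we choose $u$ with this property. The identity of Stein (1981), applied conditionally on $Y$, gives
$$\mathbf R_{11}=n+\mathbb EU,\qquad U=|g|^2-2\operatorname{div}_xg,\qquad g=K(A+xx^\top)x.\tag{7}$$

For $D\succ0$ and $q=x^\top D^{-1}x$, the Sherman–Morrison formula and the Cauchy–Schwarz inequality give
$$\begin{gathered}1-x^\top(D+xx^\top)^{-1}x=\frac1{1+q},\\ |(D+xx^\top)^{-1}x|^2\le\frac1{\lambda_{\min}(D)(1+q)},\qquad q\ge\frac{(u^\top x)^2}{u^\top Du}.\end{gathered}\tag{8}$$

### 5.1 Proofs for Section 3

Put
$$h=\frac n{n+s^2},\qquad q_\zeta=x^\top(n\zeta I_n+A)^{-1}x,\qquad q=q_1.$$
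Let $a_i$ be the eigenvalues of $Q$, and let $y_i$ be the coordinates of $y=Qx$ in a corresponding orthonormal eigenbasis. By (8), $|y|^2\le n/(1+q)$. Thus
$$\rho=\frac{1+q}n\sum_iy_i^2\,\delta_{a_i}$$
is a measure on $[0,1]$ of mass at most one. For $k\in C^2[0,1]$ with $k(0)=0$, define
$$H_k(\mu,\rho)=\int k[0,a]^2\rho(da)+2\iint b\,k[0,a,b]\,\rho(da)\mu(db)-2\int k\,d\mu.$$
This functional is convex in $k$. It is jointly continuous for the $C^2$ norm and weak convergence of the measures.

The two rules in (3) are $X-\bar k(Q)X$ and $X-k_\beta(Q)X$, where
$$\bar k(a)=\varepsilon a,\qquad k_\beta(a)=1-\phi(1/a-1).$$
Near zero,
$$k_\beta(a)=\frac{2a}{1-\beta a+\sqrt{(1-(2+\beta)a)^2-4\beta a^2}}.$$
Moreover, $\phi$ vanishes up to the point $t_0$ defined by $\vartheta(t_0)=1-\varepsilon/2$, and
$$t_0-t_+=\frac{(1-\varepsilon/2-\sqrt\beta)^2}{1-\varepsilon/2}\ge c_\varepsilon.\tag{9}$$
It follows that $k_\beta(0)=0$ and that $\beta\mapsto k_\beta$ is continuous from $[0,1-\varepsilon]$ to $C^2[0,1]$.

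***Proof of Theorem 1.*** We first bound the gradient of the gate. The derivative of $Q$ with respect to $x$ in a unit direction $v$ is $-(Qvy^\top+yv^\top Q)/n$. Its Frobenius norm is at most $2|y|/n$. By the Hoffman–Wielandt inequality, $W_1(\mu_X,\mu_\beta)$ is an $n^{-1/2}$-Lipschitz function of $Q$. Hence, almost everywhere,
$$|\nabla_xw|\le\frac{4|y|}{\eta n^{3/2}}.$$
Since $|(k_\beta-\bar k)(Q)x|\le C_\varepsilon|y|$, differentiating $w$ contributes at most $C_\varepsilon n^{-3/2}|y|^2$ to $U$.

Apply Lemma 7 with $k=wk_\beta+(1-w)\bar k$, holding $w$ fixed, and use convexity. We obtain
$$\frac{1+q}nU\le wH_{k_\beta}(\mu_X,\rho)+(1-w)H_{\bar k}(\mu_X,\rho)+\frac{C_\varepsilon}n.\tag{10}$$
The right side is always at most $C_\varepsilon$. At least $n-p\ge\varepsilon n$ eigenvalues of $Q$ equal one, so
$$H_{\bar k}(\mu_X,\rho)\le\varepsilon^2-2\varepsilon\int a\,\mu_X(da)\le-\varepsilon^2.$$

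Consider the event
$$E=\Big\{\sup_{1\le\zeta\le2}|hq_\zeta-m_\beta(\zeta)|\le\eta+W_1(\mu_X,\mu_\beta)\Big\}.$$
By Lemma 8, $\mathbb P(E)\to1$ uniformly in $M$ and $p$. If $w>0$, then $W_1(\mu_X,\mu_\beta)<\eta$. Lemma 9 therefore gives $H_{k_\beta}\le-\varepsilon/16$ on $E\cap\{w>0\}$. For large $n$, the right side of (10) is thus at most $-\varepsilon^2/32$ on $E$.

It remains to control $V=1/(h(1+q))$. On $E$ we have $V\ge1/4$. Let $z_1=u^\top z$ and $\xi=Y^\top u\sim\mathcal N(0,I_{p-1})$. The last inequality in (8) gives
$$1+q\ge\frac{n+(s+z_1)^2}{n+|\xi|^2},\qquad\text{so that}\qquad V\le2\Big(1+\frac{|\xi|^2}n\Big)\Big(1+\frac{z_1^2}n\Big).$$
Hence $\mathbb EV^2\le C$ for all $s$. By the Cauchy–Schwarz inequality,
$$\frac{\mathbb EU}{nh}\le-\frac{\varepsilon^2}{128}\mathbb P(E)+C_\varepsilon\sqrt{\mathbb P(E^c)}\le-c_\varepsilon$$
for $n\ge n_0(\varepsilon)$. By (7), $\mathbf R_{11}\le n-c_\varepsilon n^2/(n+s^2)$, as required. ∎

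***Proof of Theorem 2.*** (a) After the reduction above, at least $p-r$ columns of $M$ vanish. Each of the other $r$ columns has risk at most $n$ by Theorem 1. It suffices to show that a zero column has risk at most $(1+\gamma)r$. For such a column, $x=z$.

Let $P$ be the projection onto $r$ leading eigenvectors of $A$, and put $t_1=(t_0+t_+)/2$. When $\lambda_{r+1}(A)\le nt_1$, define for $t\ge t_0$
$$G_z(t)=\frac1nz^\top P^\perp(tI_n-A/n)^{-1}P^\perp z,$$
with the inverse taken on the range of $P^\perp=I_n-P$. Fix $\gamma'\in(0,1/6)$, and let $F$ be the event on which
$$w=1,\qquad\lambda_{r+1}(A)\le nt_1,\qquad G_z\le G_\beta+\gamma'\ \text{ on }[t_0,\infty).$$
We claim that $\mathbb P(F^c)\le e^{-c'n}$ when $r/n$ is small and $n$ is large, with constants depending only on $\varepsilon$ and $\gamma'$.

By Mirsky's inequality for singular values, $Z\mapsto W_1(\mu_Z,\mu_\beta)$ is $1/n$-Lipschitz. Its mean tends to zero uniformly in $p\le n$, by the Marchenko–Pastur theorem applied along subsequences. Gaussian concentration makes it smaller than any fixed positive constant outside an event of exponentially small probability. Interlacing gives $W_1(\mu_X,\mu_Z)\le r/n$ and $W_1(\mu_Y,\mu_Z)\le(r+1)/n$. This handles the first condition in $F$. The second follows from $\lambda_{r+1}(A)\le\|Z\|^2$, (2) and (9).

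For the third condition, note that the function $1/(t-\min(t',t_1))$ is bounded by $C_\varepsilon$ and is $C_\varepsilon$-Lipschitz in the variable $1/(1+t')$, uniformly in $t\ge t_0$. Hence, when $\lambda_{r+1}(A)\le nt_1$,
$$\big|\mathbb E[G_z(t)\mid Y]-G_\beta(t)\big|\le C_\varepsilon\big(W_1(\mu_Y,\mu_\beta)+r/n\big).$$
Given $Y$, the variable $G_z(t)$ is a weighted sum of independent $\chi^2_1$ variables with weights at most $C_\varepsilon/n$. Bernstein's inequality gives exponential concentration for each $t$. Both $G_z$ and $G_\beta$ decrease to zero, so it is enough to check $O(1/\gamma')$ values of $t$. This proves the claim.

Now work on $F$, and let $v$ be a unit eigenvector of $S/n$ with eigenvalue $t\ge t_0$. Then $(tI_n-A/n)v=z(z^\top v)/n$. Solving for $P^\perp v$ gives $z^\top P^\perp v=G_z(t)\,z^\top v$, that is,
$$(1-G_z(t))\,z^\top v=(Pz)^\top v.$$
By (1), $\phi\le1-G_\beta$ and $1-G_\beta\ge1/3$ on $[t_0,\infty)$. Thus $\phi\le(1-G_z)/(1-3\gamma')$ there. Summing over an eigenbasis yields
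$$|\phi(S/n)z|^2\le(1-3\gamma')^{-2}|Pz|^2.$$
Since $P$ is independent of $z$, we have $\mathbb E|Pz|^2=r$. On $F^c$, the first column of $\hat M$ has norm at most $|z|$. Its risk is therefore at most
$$(1-3\gamma')^{-2}r+\sqrt3\,n\,e^{-c'n/2}.$$
Taking $\gamma'$ small and $n$ large proves (a).

(b) Take $\gamma=1$ in (a), and use the bound $np$ from Theorem 1 when $r>c_1n$. This gives $\mathcal R(M,\hat M)\le C_\varepsilon rn$ whenever $\operatorname{rank}M\le r$.

For $k=\bar k$ or $k=k_\beta$, the odd function $\sigma\mapsto\sigma k(1/(1+\sigma^2/n))$ is $C_\varepsilon$-Lipschitz and bounded by $C_\varepsilon\sqrt n$. Applying it to the symmetric dilation of $X$ shows that $X\mapsto k(Q)X$ is $C_\varepsilon$-Lipschitz and bounded by $C_\varepsilon n$ in Frobenius norm. The gate is $C_\varepsilon/n$-Lipschitz in $X$. Hence $\hat M$ is $C_\varepsilon$-Lipschitz. If $M_r$ is a best rank-$r$ approximation of $M$, then
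$$\|\hat M(M+Z)-M\|_F\le\|\hat M(M_r+Z)-M_r\|_F+C_\varepsilon\|M-M_r\|_F.$$
Squaring and taking expectations proves (b). ∎

***Proof of Corollary 3.*** By Theorems 1 and 2(a), we only need the standard bound $\mathcal R_r\ge d$, where $d=r(n+p-r)$.

Matrices of rank $r$ form a smooth manifold of dimension $d$ that is invariant under scaling. Choose a chart $f$ whose derivative at zero is an isometry. As $t\to\infty$,
$$tf(v/t)=tf(0)+Df(0)v+o(1)$$
uniformly on each ball in $\mathbb R^d$. For a compactly supported prior on $v$, the Bayes risk therefore tends to that of the $d$-dimensional Gaussian location model. The supremum of the latter Bayes risks is $d$. ∎

### 5.2 Proofs for Section 4

***Proof of Theorem 4.*** If $\delta$ is safe, so is $X\mapsto\delta(X+M)-M$. It suffices to bound the risk at zero. We write $\mathbb E_0$ for expectation at zero and put $\alpha=\sqrt{n/p}$.

We use the second moment method, as in Perry et al. (2018). For a random matrix $M$, the marginal likelihood ratio is
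$$L(X)=\mathbb E_M\exp\big(\langle X,M\rangle-\|M\|_F^2/2\big).$$
If $M'$ is an independent copy of $M$ and $T=\langle M,M'\rangle$, then
$$\mathbb E_0L^2=\mathbb Ee^T,\qquad\mathbb E_0\|\nabla L\|_F^2=\mathbb E\,Te^T.\tag{11}$$

*Proof of (4).* We may assume $\alpha<1$. Take $M=suv^\top$, with $u$ and $v$ independent and uniform on the unit spheres. Let $s^2=b\sqrt{np}$, where $b=(1+\alpha)/2$. Safety in the direction $v$ gives
$$n\ge\mathbb E|\delta v-su|^2\ge s^2-2\mathbb E\langle\delta,M\rangle=s^2-2\mathbb E_0\langle\delta,\nabla L\rangle.$$
We have $\mathbb E(u^\top u')^{2j}\le(2j-1)!!/n^j$, and the same bound holds for $v$ with $p$ in place of $n$. Odd moments vanish, so
$$\mathbb E\,Te^T\le\sum_{j\ge1}\frac{((2j-1)!!)^2}{(2j-1)!}\,b^{2j}=\frac{b^2}{(1-b^2)^{3/2}}.$$
The Cauchy–Schwarz inequality now yields
$$\mathbb E_0\|\delta\|_F^2\ge\frac{(s^2-n)^2(1-b^2)^{3/2}}{4b^2}=np\,(1-\alpha)^{7/2}\frac{(3+\alpha)^{3/2}}{32(1+\alpha)^2}.$$
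The last fraction decreases in $\alpha$ and equals $1/16$ at $\alpha=1$. This proves (4).

*Proof of (5).* Put $g=X-\delta(X)$. Since $np-\mathcal R(0,\delta)\le2\mathbb E_0\langle g,X\rangle$, it is enough to show that $\mathbb E_0\langle g,X\rangle\le Cn^2/\alpha$.

*Step 1: a consequence of safety.* Let $\sigma_0^2=\alpha/16$. Take $M=\xi v^\top$, with independent $\xi\sim\mathcal N(0,\sigma_0^2I_n/n)$ and $v\sim\mathcal N(0,I_p)$. Safety in the direction $v$ gives $\mathbb E|gv|^2\le2\mathbb E(gv)^\top Zv$. Gaussian conditioning gives
$$\mathbb E[Zv\mid X,v]=\frac{Xv}{1+\sigma_0^2|v|^2/n}.$$
Given $v$, the mean squared norm of this vector is $n|v|^2/(1+\sigma_0^2|v|^2/n)\le n^2/\sigma_0^2$. By the Cauchy–Schwarz inequality, $\mathbb E|gv|^2\le4n^2/\sigma_0^2$.

The event $\sigma_0/2\le|\xi|\le2\sigma_0$ has probability at least $c$. Hence there is $\sigma\in[\sigma_0/2,2\sigma_0]$ such that
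$$\mathbb E|gv|^2\le Cn^2/\alpha\tag{12}$$
under the prior $M=\sigma uv^\top$, with $u$ uniform on the sphere and $v$ standard Gaussian. We use this prior from now on.

*Step 2: the posterior second moment.* We have $\mathbb E[v\mid X,u]=\sigma X^\top u/(1+\sigma^2)$. The posterior density of $u$ is proportional to $\exp(\kappa u^\top Su/2)$, where $\kappa=\sigma^2/(1+\sigma^2)\le\alpha$.

In an eigenbasis of $S$, the matrix $\mathbb E[uu^\top\mid X]$ is diagonal by symmetry. Integrating $u_iu_j$ by parts along the rotation field $u_j\partial_i-u_i\partial_j$ gives
$$\mathbb E[u_j^2-u_i^2\mid X]=\kappa(\lambda_j-\lambda_i)\,\mathbb E[u_i^2u_j^2\mid X].$$
Summing over $j$ shows that $\mathbb E[u_i^2\mid X]\ge1/\Lambda$, where $\Lambda=n+\alpha(\lambda_1-\lambda_n)$. Jensen's inequality and the bound $\langle g,X\rangle^2\le n\|gX^\top\|_F^2$ then give
$$\mathbb E|gv|^2\ge c\alpha\,\mathbb E_0\Big[\frac L\Lambda\|gX^\top\|_F^2\Big]\ge\frac{c\alpha}n\,\mathbb E_0\Big[\frac L\Lambda\langle g,X\rangle^2\Big].\tag{13}$$

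*Step 3: the lower tail of $L$.* We follow a convexity argument from the theory of spin glasses (Talagrand, 2003). Since $\sigma^4\le n/(16p)$, the spherical moment bound above gives
$$\mathbb Ee^{2T}=\mathbb E\big(1-4\sigma^4(u^\top u')^2\big)^{-p/2}\le\mathbb Ee^{n(u^\top u')^2/4}\le\sqrt2.$$
By (11), $\mathbb E_0L^2\le2^{1/4}$ and $\mathbb E_0\|\nabla L\|_F^2\le\sqrt2$. The Paley–Zygmund and Markov inequalities show that
$$\mathcal A=\{L\ge1/2,\ \|\nabla L\|_F\le4\}$$
has standard Gaussian measure at least $1/10$. As $\log L$ is convex,
$$\log L(X)\ge-\log2-8\operatorname{dist}(X,\mathcal A).$$
Gaussian concentration gives $\mathbb P_0(\operatorname{dist}(X,\mathcal A)>t)\le10e^{-t^2/4}$. Hence $\mathbb E_0L^{-2}\le C$.

By (2), $\mathbb E_0\Lambda^2\le Cn^2$, and so $\mathbb E_0[\Lambda/L]\le Cn$. Combining this with (12) and (13), we obtain
$$\big(\mathbb E_0\langle g,X\rangle\big)^2\le\mathbb E_0\Big[\frac L\Lambda\langle g,X\rangle^2\Big]\,\mathbb E_0\Big[\frac\Lambda L\Big]\le\frac{Cn^4}{\alpha^2}.$$
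This proves (5). ∎

***Proof of Theorem 5.*** We use (7) with $g=aBx$, where $a=n/8$ and $B=(S+\tau I_n)^{-1}$. For $i\ge j_0$ we have $\lambda_i+\tau\le2\omega$. Therefore
$$\|B\|\le1/\omega,\qquad n/4\le\omega\operatorname{tr}B\le n.$$

*Step 1: a deterministic bound.* The norm of $\nabla_x\lambda_i$ is at most twice the norm of the projection of $x$ on the eigenspace of $\lambda_i$. For $i\ge j_0$, this gives $|\nabla_x\lambda_i|\le4\omega|Bx|$. Hence $|\nabla_x\tau|\le12\omega|Bx|$ almost everywhere. Direct differentiation gives
$$\operatorname{div}_x(Bx)=(1-x^\top Bx)\operatorname{tr}B-|Bx|^2-(\nabla_x\tau)^\top B^2x,$$
and so
$$U\le(a^2+26a)|Bx|^2-2a(1-x^\top Bx)\operatorname{tr}B.$$

Let $d=(\ell-\lambda_{\min}(A))_+$ and $D=A+(\tau+d)I_n$, so that $D\succeq\omega I_n$. Put
$$b=\frac d\omega,\qquad q=x^\top D^{-1}x,\qquad V=\frac1{\omega(1+q)},\qquad B'=(D+xx^\top)^{-1}.$$
By (8), $|B'x|^2\le V$ and $1-x^\top B'x=\omega V$. Since $B=B'+dBB'$,
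$$|Bx|^2\le(1+b)^2V,\qquad1-x^\top Bx\ge(1-b-b^2)\,\omega V.$$
If $b\le1/4$, these bounds give $U\le\{25(a^2+26a)-44a^2\}V/16$. Thus, for large $n$,
$$U\le-a^2V\ \text{ if }b\le1/4,\qquad U\le Cn^2(1+b)^2V\ \text{ always}.\tag{14}$$

*Step 2: the size of $V$.* Let $\Pi$ be the projection onto the span of the rows of $M$ and the first coordinate vector of $\mathbb R^p$. Its rank is at most $n+1$. Put
$$N=\|ZZ^\top-pI_n\|+2\|Z\Pi\|^2,\qquad\omega_0=C_0\sqrt{np},\qquad\Gamma=N/\omega_0.$$
By (2), we can fix $C_0$ so that $\mathbb P(\Gamma>1/4)\le3e^{-n}$ and $\mathbb E\Gamma^6\le C$.

We have $S=(M+Z\Pi)(M+Z\Pi)^\top+Z(I_p-\Pi)Z^\top$ and $A\succeq Z(I_p-\Pi)Z^\top$. It follows that
$$\tfrac12MM^\top-NI_n\preceq S-pI_n\preceq2MM^\top+NI_n,\qquad A\succeq(p-N)I_n.$$
In particular, $p-N\le\ell\le p$, $d\le N$ and $b\le\Gamma$. Also $|z|^2\le N$. Writing $\sigma=s_{j_0}(M)$, we obtain
$$\omega_0+\sigma^2/2-N\le\omega\le\omega_0+2\sigma^2+2N.\tag{15}$$

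Let $\Omega=\omega_0+\sigma^2+s^2$. If $\Gamma\le1/4$, then
$$1/V\le\omega+|x|^2\le\omega_0+2\sigma^2+2s^2+4N\le2\Omega.$$
In the other direction, (15) gives $\omega_0+\sigma^2\le2(1+\Gamma)\omega$. If $s>0$, then $u^\top Au\le|Z^\top u|^2\le p+N$, so $u^\top Du\le\omega+3N$. By (8),
$$s^2\le2(u^\top x)^2+2N\le2(1+3\Gamma)\,\omega q+2\Gamma\omega.$$
Hence $V\le C(1+\Gamma)/\Omega$, and this also holds when $s=0$.

Substituting these bounds in (14) gives, for $n\ge n_0$,
$$\mathbb EU\le-\frac{n^2}{128\,\Omega}\,\mathbb P(\Gamma\le1/4)+\frac{Cn^2}\Omega\,\mathbb E\big[(1+\Gamma)^3\mathbf 1_{\Gamma>1/4}\big]\le-\frac{cn^2}\Omega.$$
By (7), this proves the theorem. ∎

***Proof of Corollary 6.*** The upper bound follows from (5). If $\operatorname{rank}M\le n/2$, then $s_{j_0}(M)=0$ and $M^\top M$ has at least $p/2$ zero eigenvalues. Taking the trace in Theorem 5 gives the lower bound. ∎

### 5.3 Lemmas

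The notation is that of Section 5.1. The first lemma rearranges the usual divergence formula for spectral estimators; see Matsuda (2023) for a matrix version of that formula. Extracting the factor $1/(1+q)$ is what makes our bounds uniform in the size of the signal.

**Lemma 7.** *Let $k\in C^2[0,1]$ satisfy $k(0)=0$, and let $g=k(Q)x$. Then*
$$|g|^2-2\operatorname{div}_xg=\frac n{1+q}\Big\{H_k(\mu_X,\rho)+\frac2n\int k'\,d\rho\Big\}.$$

*Proof.* Work in an eigenbasis $(v_j)$ of $Q$, so that $y_i=a_ix_i$. The derivative of $Q$ in the direction $v_j$ is $-a_j(v_jy^\top+yv_j^\top)/n$. The derivative of $k(Q)$ is obtained by multiplying its $(i,l)$ entry by $k[a_i,a_l]$. Therefore
$$\operatorname{div}_xg=\sum_jk(a_j)-\frac1n\sum_{i,j}a_jk[a_i,a_j]\,x_iy_i-\frac1n\sum_jk'(a_j)y_j^2.$$
We have the identity
$$b\,k[a,b]=k(b)+ab\,k[0,a,b].\tag{16}$$
Also $\sum_ix_iy_i/n=q/(1+q)$ by (8). Hence
$$\operatorname{div}_xg=\frac{\sum_jk(a_j)}{1+q}-\frac1n\sum_{i,j}a_jk[0,a_i,a_j]\,y_i^2-\frac1n\sum_jk'(a_j)y_j^2.$$
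Since $|g|^2=\sum_ik[0,a_i]^2y_i^2$, the result follows. ∎

**Lemma 8.** *For every $\eta>0$, uniformly in $p\le n$ and in $M$ with orthogonal columns,*
$$\lim_{n\to\infty}\mathbb P\Big(\sup_{1\le\zeta\le2}|hq_\zeta-m_\beta(\zeta)|>\eta+W_1(\mu_X,\mu_\beta)\Big)=0.$$

*Proof.* Fix $\zeta\in[1,2]$. Put
$$J=(\zeta I_n+A/n)^{-1},\qquad \hat m=\frac1n\operatorname{tr}(\zeta I_n+S/n)^{-1}.$$
The map $a\mapsto a/(1+(\zeta-1)a)$ is 1-Lipschitz on $[0,1]$, so $|\hat m-m_\beta(\zeta)|\le W_1(\mu_X,\mu_\beta)$. We have
$$hq_\zeta=(1-h)\,u^\top Ju+\frac{2s\,u^\top Jz}{n+s^2}+h\,\frac{z^\top Jz}n.$$
Given $Y$, the middle term is centred with variance at most $1/n$. The variable $z^\top Jz/n$ has conditional variance at most $2/n$. Its conditional mean $\operatorname{tr}J/n$ is within $1/n$ of $\hat m$.

For the first term, let $Y'=(I_n-uu^\top)Y$. This matrix is independent of the standard Gaussian vector $\xi=Y^\top u$. The Schur complement formula gives
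$$\frac1{u^\top Ju}=\zeta+\frac\zeta n\,\xi^\top(\zeta I_{p-1}+Y'^\top Y'/n)^{-1}\xi.$$
Given $Y'$, the right side has variance at most $2/n$. Its conditional mean is $\zeta+\beta-1+\zeta\hat m+O(1/n)$. Indeed, $Y'^\top Y'$ and $Y'Y'^\top$ have the same nonzero eigenvalues, and $S-Y'Y'^\top$ has rank at most three.

Both $1/(u^\top Ju)$ and $1/m_\beta(\zeta)$ are at least $\zeta$. By (1), $|u^\top Ju-m_\beta(\zeta)|$ is therefore at most $W_1(\mu_X,\mu_\beta)$ plus an error of mean $O(n^{-1/2})$. Altogether,
$$\mathbb E\big(|hq_\zeta-m_\beta(\zeta)|-W_1(\mu_X,\mu_\beta)\big)_+\le Cn^{-1/2}.$$
On $[1,2]$, the function $q_\zeta$ is monotone and $m_\beta$ is 1-Lipschitz. Markov's inequality on a grid of mesh at most $\eta/2$ completes the proof. ∎

The last lemma uses the outlier calculation for rank-one perturbations, as in Benaych-Georges and Nadakuditi (2012).

**Lemma 9.** *There is $\eta=\eta(\varepsilon)\in(0,1)$ with the following property. Let $\beta\in[0,1-\varepsilon]$ and $h\in(0,1]$. Suppose that a matrix $X=(x,Y)$ satisfies*
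$$W_1(\mu_X,\mu_\beta)\le\eta,\qquad\sup_{1\le\zeta\le2}|hq_\zeta-m_\beta(\zeta)|\le2\eta.$$
*Then $H_{k_\beta}(\mu_X,\rho)\le-\varepsilon/16$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$. Pass to a subsequence on which $\beta$ and $h$ converge and $\rho$ converges weakly. Denote the limits by $\beta$, $h\in[0,1]$ and $\rho_*$. Then $\mu_X\to\mu_\beta$. By continuity of $H$, a contradiction follows once we prove
$$H_{k_\beta}(\mu_\beta,\rho_*)\le-\varepsilon/8.\tag{17}$$

For $1<\zeta\le2$, the resolvent identity and (8) give
$$\int\frac{\rho(da)}{1+(\zeta-1)a}=\frac{1+q}n\,x^\top Q\,(\zeta I_n+S/n)^{-1}x=\frac{q_1-q_\zeta}{(\zeta-1)(1+q_\zeta)}.$$
In the limit,
$$\int\frac{\rho_*(da)}{1+(\zeta-1)a}=\frac{m_\beta(1)-m_\beta(\zeta)}{(\zeta-1)(h+m_\beta(\zeta))}.\tag{18}$$
This identity determines the moments of $\rho_*$, and hence $\rho_*$ itself.

Suppose first that $h>0$. Put $\theta=1/h-1$ and $\bar q=(1+\theta)m_\beta(1)$. In $L^2(\nu_\beta)$, let $f$ be the constant function $\sqrt{1+\theta}$. Consider multiplication by $t$ plus the rank-one operator $f\otimes f$, and let $\nu'$ be the spectral measure of this sum at $f$. It has mass $1+\theta$. By the Sherman–Morrison formula, its Cauchy transform is
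$$\frac{(1+\theta)G_\beta}{1-(1+\theta)G_\beta}.$$
In particular, $\int(1+t)^{-1}\nu'(dt)=\bar q/(1+\bar q)$. The same resolvent calculation as above shows that the image of $(1+\bar q)(1+t)^{-2}\nu'(dt)$ under $t\mapsto1/(1+t)$ satisfies (18). This image is therefore $\rho_*$.

For $a=1/(1+t)$ and $b=1/(1+t')$, we have $ab\,k_\beta[a,b]=\phi[t,t']$. We now use (16) and the fact that $\phi$ vanishes on a neighbourhood of $[0,t_+]$. They give
$$\begin{aligned}\frac{H_{k_\beta}(\mu_\beta,\rho_*)}{1+\bar q}&=\int(1-\phi)^2d\nu'+2\iint\phi[t,t']\,\nu'(dt)\nu_\beta(dt')-2\\&=\theta-1+\int_{t>t_+}\big\{\phi^2-2\phi(1-G_\beta)\big\}\,d\nu'.\end{aligned}$$

By (1), the Cauchy transform of $\nu'$ equals $(1+\theta)/(\vartheta(t)-\theta)$ on $(t_+,\infty)$. If $\theta\le\sqrt\beta$, then $\nu'$ has no mass there. Otherwise its only mass there is an atom at the point where $\vartheta(t)=\theta$. The mass of this atom is the residue $(1+\theta)(\theta^2-\beta)/\theta^2$. In both cases,
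$$H_{k_\beta}(\mu_\beta,\rho_*)=\big(h+m_\beta(1)\big)\Big\{\theta^2-1-\chi(\theta)\big(2-\chi(\theta)\big)(\theta^2-\beta)\Big\}.$$

If $\theta\ge1-\varepsilon/4$, the expression in braces equals $\beta-1\le-\varepsilon$. Otherwise it is at most $\theta^2-1\le-\varepsilon/4$, because $\chi(\theta)>0$ implies $\theta^2>\beta$. Jensen's inequality gives $m_\beta(1)\ge1/(1+\beta)\ge1/2$. This proves (17) for $h>0$.

If $h=0$, then (18) shows that $\rho_*$ is the weak limit, as $\theta\to\infty$, of the measures just constructed. Thus (17) follows by continuity. ∎
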